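# ORTHOMIN(k), 1 ≤ k ≤ N−2, stalls with positive probability on almost every matrix with indefinite symmetric part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the truncated Generalized Conjugate Residual method ORTHOMIN(k) becomes reliable for indefinite problems once k is large enough, as restarted GMRES does. In exact arithmetic the answer is negative. For almost every real N×N matrix with indefinite symmetric part, and every k with 1 ≤ k ≤ N−2, there is an open set of right hand sides for which the method runs forever without breakdown and converges to a vector that is not the solution. The same holds for every rule that makes room for a new direction by discarding one older direction. We also construct normal matrices on which GMRES(2) always converges, while the truncated method fails for a Gaussian right hand side with probability arbitrarily close to one.

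## 1. Introduction

The storage of a minimal residual method for a nonsymmetric system Ax = f can be limited in two ways. One can restart, as in GMRES(m) [10], or one can keep only the last k search directions, as in ORTHOMIN(k) [4, 14]. When A is positive real, i.e. when its symmetric part is positive definite, both methods converge for every value of the parameter [4].

For restarting, Saad and Schultz [10, Corollary 6] went further. If a diagonalizable matrix has a few eigenvalues in the left half plane, then GMRES(m) converges for every initial vector once m exceeds a bound that depends only on the eigenvalues and the conditioning of the eigenvectors. They give no such result for truncation, and their experiments suggest a difference. In the first one, ORTHOMIN(k) failed for k = 1,…,5, while a method equivalent to GMRES(2) converged. They attribute the failure to the preconditioned matrix not being positive real. However, that matrix was the same for both methods.

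In this paper we ask whether their corollary has a counterpart for truncation. *How many directions must be kept in order that ORTHOMIN converge for almost every right hand side?*

The words "almost every" matter. If the symmetric part is indefinite, an initial residual with $(Ar_0,r_0)=0$ causes a breakdown, so definiteness is needed for convergence from *every* vector [7, 9]. But such residuals form a null set. Indeed, for a symmetric indefinite matrix ORTHOMIN(1) is the conjugate residual method, and it finds the exact solution for almost every right hand side. The matrices for which short recurrences are exact in this way were characterized by Faber and Manteuffel [6]. Rates of convergence of ORTHOMIN(k) in the definite case are studied in [3]. The closest work on failure that we know is that of Embree [5], who exhibits regions of initial vectors on which *restarted* GMRES stalls for small examples. We know of no earlier result on open sets of failure for all truncation lengths.

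The mechanism can be seen in the system

$$A=\begin{bmatrix}2&1&0\\2&1&3\\0&3&0\end{bmatrix},\qquad f=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad x_0=0. \tag{1}$$

The matrix $A^2$ is positive real, so GMRES(2) converges for every right hand side (cf. [11]). ORTHOMIN(1) behaves as follows.

1. The first step moves the residual along $(1,1,0)^T$ and gives $r_1=\frac12(1,-1,0)^T$. Then $Ar_1=\frac12(1,1,-3)^T$.
2. The second step tries the direction $(0,0,1)^T$, makes no progress, and discards $(1,1,0)^T$.
3. The third step regenerates $(1,1,0)^T$, and the two directions alternate forever.

No division by zero occurs. We will show that the failure persists under all small changes of A and f, and that it is typical. For almost every matrix the answer to our question is either "any number", when the symmetric part is definite, or "N−1", which means no truncation at all. Choosing the discarded direction differently, as is done for example in [13], does not help as long as the newest direction is kept.

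In section 2 we recall the plane rotations of GMRES. In section 3 we analyse the truncated algorithm and compare it with GMRES(m). Section 4 contains examples. Throughout, A is real and nonsingular, and arithmetic is exact.

## 2. GMRES and its plane rotations

Let $K_j=\mathrm{span}\{r_0,\dots,A^{j-1}r_0\}$ and suppose that $\dim K_{n+1}=n+1$. Arnoldi's method gives orthonormal vectors $v_1=r_0/\|r_0\|,\ v_2,\dots,v_{n+1}$ with $AV_n=V_{n+1}\overline H_n$, where $\overline H_n$ is upper Hessenberg with positive subdiagonal. We write $H_m$ for its leading m×m block.

The factorization of $\overline H_n$ by plane rotations [10, section 3.2] can be written as

$$AV_n=[w_1,\dots,w_n]\,R, \tag{2}$$

where R is upper triangular with positive diagonal, $u_0=v_1$, and

$$w_j=c_ju_{j-1}+s_jv_{j+1},\qquad u_j=s_ju_{j-1}-c_jv_{j+1}. \tag{3}$$

Here $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$, with $0<\theta_j<\pi$. The vectors $w_1,\dots,w_j$ are an orthonormal basis of $AK_j$. The unit vector $u_j$ is orthogonal to them, and the GMRES residual is

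$$r_j^G=\|r_0\|\,s_1\cdots s_j\,u_j.$$

Since $\det H_m=\pm c_mR_{11}\cdots R_{mm}$, GMRES makes no progress at step m exactly when $H_m$ is singular [2].

Conversely, any such angles and any such R define, through (2) and (3), a Hessenberg matrix with positive subdiagonal. The correspondence is continuous in both directions, so the angles and the entries of R can be varied independently. A similar freedom underlies the constructions of [8].

We will need the coefficients

$$b_{jm}=(Au_{m-1},w_j)=\sum_{i=j}^{m}R_{ji}\,(u_{m-1},v_i),\qquad 1\le j\le m. \tag{4}$$

They satisfy

$$Au_{m-1}=\sum_{j=1}^m b_{jm}w_j,\qquad (Au_{m-1},u_{m-1})=b_{mm}c_m. \tag{5}$$

For $m\ge2$ we have $(u_{m-1},v_m)=-c_{m-1}$, so $b_{mm}=-c_{m-1}R_{mm}$.

Put $\sigma_m=\min_{j\le m}|b_{jm}|/\|A\|$. We say that a step m, $2\le m\le n$, is a *trap* for the pair $(A,r_0)$ if

$$c_1c_2\cdots c_{m-1}\ne0\qquad\text{and}\qquad |c_m|<\sigma_m^4/352. \tag{6}$$

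This is an open condition on $(A,r_0)$. It says that GMRES nearly stagnates at step m, while none of the coefficients (4) is comparably small.

**Proposition 1:** *Let $\mathcal M\subset\{2,\dots,n\}$ contain no two consecutive integers. Let $\overline H_n$ have positive subdiagonal and satisfy $\det H_m=0$ for all $m\in\mathcal M$. Let $a>0$. Then every neighborhood of $\overline H_n$ contains a nonempty open set of Hessenberg matrices with the following property. If $\|A\|\le a$ and the Arnoldi matrix of $(A,r_0)$ is in this set, then every $m\in\mathcal M$ is a trap.*

**Proof:** We have $c_m=0$ for $m\in\mathcal M$. First perturb the other angles so that their cosines are nonzero.

For $m\in\mathcal M$, the coefficient of $R_{jm}$ in (4) is now $-c_{m-1}\neq0$. Hence each $b_{jm}$ is a nonzero linear function of R, and a small change of R makes all of them nonzero.

Finally, perturb the angles $\theta_m$, $m\in\mathcal M$, so that their cosines are nonzero but (6) holds with a in place of $\|A\|$. These conditions on $\overline H_n$ are open. □

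## 3. The truncated algorithm

### 3.1. The algorithm

Fix $k\ge1$. The algorithm stores at most k pairs $(p,q)$ between steps, with $q=Ap$.

**Algorithm 1: Truncated GCR**

1. *Start:* Choose $x_0$ and compute $r_0=f-Ax_0$. No pair is stored.
2. *Iterate:* For $j=1,2,\dots$, while $r_{j-1}\ne0$, do:
   - $\hat q=Ar_{j-1}-\sum(Ar_{j-1},q)\,q$ and $\hat p=r_{j-1}-\sum(Ar_{j-1},q)\,p$, summing over the stored pairs;
   - $h_j=\|\hat q\|$, $\ q_j=\hat q/h_j$, $\ p_j=\hat p/h_j$;
   - $t_j=(r_{j-1},q_j)$, $\ x_j=x_{j-1}+t_jp_j$, $\ r_j=r_{j-1}-t_jq_j$;
   - store $(p_j,q_j)$, and if k+1 pairs are now stored, discard one of the k older ones.

ORTHOMIN(k) discards the oldest pair. We allow any *rule* for this choice, including one that uses complete knowledge of A and f. The algorithm *breaks down* if $h_j=0$. We say that it *stalls* if it never breaks down and $r_j$ converges to a nonzero vector. In that case $x_j$ converges to a vector that is not the solution.

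Let $F_j$ consist of $q_j$ and the vectors q stored at the beginning of step j. By induction, $F_j$ is orthonormal, its span contains $Ar_{j-1}$, and $r_j$ is orthogonal to it. Therefore

$$t_jh_j=(Ar_{j-1},r_{j-1}). \tag{7}$$

Since $h_j\le\|Ar_{j-1}\|$ and $\|r_j\|^2=\|r_{j-1}\|^2-t_j^2$, the algorithm converges under every rule when the symmetric part of A is definite. This is the argument of [4].

Also, $(Ar_{j-1},r_j)=0$. Substituting $Ar_j=Ar_{j-1}-t_jAq_j$ in (7), written for step j+1, gives

$$t_{j+1}h_{j+1}=-t_j\,(Aq_j,r_j). \tag{8}$$

The first k+1 steps involve no truncation. For $j\le k+1$, if $c_1,\dots,c_{j-1}$ are nonzero, then $q_j=\pm w_j$ and $r_j=r_j^G$.

### 3.2. The effect of one short step

From step k+1 on, $F_j$ has k+1 members. We regard them as occupying k+1 *slots*, and we let $q_{j+1}$ take the slot of the vector discarded after step j. We will see that after a short step, the new vector nearly coincides with the one it replaces. Then (8) makes the following steps shorter still.

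**Proposition 2:** *Suppose that Algorithm 1 has completed a step $m\ge k+1$, and scale the problem so that $\|A\|=\|r_{m-1}\|=1$. Let $L\ge2$ be an integer, let $0<\tau\le\frac12$, and put $\epsilon=\tau^{2L}/22$. Let some of the slots be marked, and assume the following.*

- *(a) $|(Ar_{m-1},q)|\ge2\tau$ for all $q\in F_m$.*
- *(b) $|t_m|\le\epsilon$, and $|(Aq,r_{m-1})|\le\epsilon$ for each $q\in F_m$ in a marked slot.*
- *(c) Among any L consecutive vectors of $q_m,q_{m+1},\dots$, at least one is in a marked slot.*

*Then the algorithm stalls, and $\sum_{j\ge m}|t_j|\le\frac2{11}\tau^{L+1}$.*

**Proof:** Put $T=\frac2{11}\tau^{L+1}=4\epsilon\tau^{1-L}$. We show by induction on $j\ge m$ that the algorithm completes step j, that $\sum_{i=m}^j|t_i|\le T$, and that for $m\le i<j$ the vector $q_{i+1}$ differs from the one it replaces, up to sign, by at most $2|t_i|/\tau$. This is clear for $j=m$.

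Assume it for j. Then $r_{j-1}$ and $r_j$ are within T of $r_{m-1}$. Up to sign, each member of $F_j$ is within $2T/\tau$ of the member of $F_m$ in the same slot. Hence for $q\in F_j$, the numbers $|(Ar_{j-1},q)|$ and $|(Aq,r_j)|$ differ from the corresponding numbers in (a) and (b) by at most

$$T+2T/\tau\le10\,\epsilon\,\tau^{-L}\le\tau/2. \tag{9}$$

Let q be the vector discarded after step j, and let P be the orthogonal projector onto the span of the other members of $F_j$. Since $Ar_{j-1}$ lies in the span of $F_j$,

$$h_{j+1}q_{j+1}=(I-P)Ar_j=(Ar_{j-1},q)\,q-t_j(I-P)Aq_j.$$

The first term on the right has norm at least $3\tau/2$. The second has norm at most $|t_j|\le T\le\tau/2$. Thus $h_{j+1}\ge\tau$. The inequality $\bigl\|\,y/\|y\|-z/\|z\|\,\bigr\|\le2\|y-z\|/\|z\|$ shows that $q_{j+1}$ is within $2|t_j|/\tau$ of $\pm q$.

Now (8) gives $|t_{j+1}|\le|t_j|/\tau$. If $q_j$ is in a marked slot, then (8), (9) and (b) give the stronger bound

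$$|t_{j+1}|\le 11\,\epsilon\,\tau^{-L-1}|t_j|=\tfrac12\tau^{L-1}|t_j|.$$

By (c), any L consecutive steps therefore reduce $|t|$ by a factor of at least two. For all indices up to j+1 we obtain

$$|t_{m+iL+l}|\le2^{-i}\tau^{-l}\epsilon,\qquad i\ge0,\quad 0\le l<L.$$

These bounds sum to at most $4\epsilon\tau^{1-L}=T$, which completes the induction. Since $T<1$, the residuals converge to a nonzero vector. □

Hypothesis (b) appears to ask for several coincidences at once. In fact the minimal residual property supplies all of them from a single small cosine.

**Theorem 3:** *Suppose that step m is a trap for $(A,r_0)$, and that $k\ge1$ equals $m-1$ or $m-2$. Then Algorithm 1 stalls under every rule, and*

$$\|r_j-r^G_{m-1}\|\le\frac{\sigma_m^3}{44}\,\|r_{m-1}^G\|\le\frac1{100}\|r^G_{m-1}\|\qquad\text{for all } j\ge m-1. \tag{10}$$

**Proof:** The first $m-1$ steps involve no truncation. After scaling, we thus have $\|A\|=1$, $r_{m-1}=u_{m-1}$, and $q_j=\pm w_j$ for $j<m$. We apply Proposition 2 with $L=2$ and $\tau=\sigma_m/2$, so that $\epsilon=\sigma_m^4/352$.

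If $k=m-1$, then $q_m=\pm w_m$ and $|t_m|=|c_m|$. If $k=m-2$, some vector $\pm w_d$ has been discarded, and (5) gives

$$h_mq_m=b_{dm}w_d+b_{mm}w_m.$$

Hence $(Ar_{m-1},q_m)=h_m\ge|b_{mm}|$. By (5) and (7), $|t_m|=|b_{mm}c_m|/h_m\le|c_m|$. In both cases (a) holds and $|t_m|\le\epsilon$.

Mark every slot except that of $q_m$. The marked vectors are of the form $\pm w_j$ with $j\le m-1$. For these, $Aw_j$ belongs to $AK_m$ and is therefore orthogonal to $u_m$. By (3), $u_{m-1}=c_mw_m+s_mu_m$, so

$$|(Aw_j,u_{m-1})|\le|c_m|\le\epsilon.$$

This proves (b). The newest vector is never discarded, so consecutive vectors $q_j,q_{j+1}$ occupy different slots. Only one slot is unmarked, and (c) follows.

Proposition 2 gives the first inequality in (10). The second holds because (5) implies $\sigma_m\le m^{-1/2}\le2^{-1/2}$. □

The constant in (6) depends neither on k nor on N. For ORTHOMIN(k) itself a similar criterion holds at any later step, with a constant that depends on k.

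**Corollary 4:** *Suppose that ORTHOMIN(k) has completed a step $m\ge k+1$, with $t_{m-1}\ne0$. Let*

$$\sigma=\min_{q\in F_m}\frac{|(Ar_{m-1},q)|}{\|A\|\,\|r_{m-1}\|}.$$

*If $\sigma>0$ and $|t_m|\le\frac1{22}(\sigma/2)^{2k+2}\min\{\|r_{m-1}\|,|t_{m-1}|\}$, then the method stalls.*

**Proof:** Scale as before and mark only the slot of $q_{m-1}$. By (8), $|(Aq_{m-1},r_{m-1})|=h_m|t_m/t_{m-1}|$, and $h_m\le1$. The slots are used cyclically, so Proposition 2 applies with $L=k+1$ and $\tau=\sigma/2$. □

### 3.3. Theoretical aspects of truncation

It remains to show that traps exist. Stagnation at the *first* step is possible whenever the symmetric part is indefinite. We need to move this stagnation to a prescribed later step, even if A is arbitrarily close to being positive real.

**Proposition 5:** *Let $2\le m\le N-1$, where m is odd or $m=N-1$. The matrices A for which step m is a trap for some $r_0$ are dense among the matrices with indefinite symmetric part.*

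**Proof:** Let A have indefinite symmetric part, and choose $y\ne0$ with $(Ay,y)=0$. After a small perturbation that preserves this equation, we may assume that A is nonsingular and $(A^2y,y)\ne0$.

The hyperplane $E=\{z:(Az,y)=0\}$ contains y but not Ay. Let $\Pi$ be the projector onto E along Ay. The operator $\Pi A$ maps E into itself and annihilates y. It therefore induces an operator on the real space $E/\mathrm{span}\{y\}$, of dimension $N-2$.

Such an operator has invariant subspaces of dimension $N-2$ and of every smaller even dimension. In particular it has one of dimension $m-1$. The preimage S of this subspace satisfies

$$\dim S=m,\qquad y\in S\subset E,\qquad AS\subset S+\mathrm{span}\{Ay\}.$$

If V is an orthonormal basis of S, then $AV=VB+vg^T$ for some unit vector $v\perp S$ and some $g\in\mathbf R^m$. As in [12], an orthogonal change of this basis makes g a multiple of $e_m$ and B upper Hessenberg. We obtain a relation $AV_m=V_{m+1}\overline H_m$, possibly with some zero subdiagonal entries. The block $H_m$ is singular, because $y\in S$ is orthogonal to AS.

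Let $H_m\xi=0$ with $\xi\ne0$. Then $\xi_m\ne0$, since otherwise $AV_m\xi=0$. We can therefore replace the zero subdiagonal entries by small nonzero ones, and restore $H_m\xi=0$ by a small change in the last column of $H_m$. Changing the signs of basis vectors makes the subdiagonal positive.

Now perturb $\overline H_m$ once more by Proposition 1, with $\mathcal M=\{m\}$ and $a=2\|A\|$. Let $\Delta$ be the total change in $\overline H_m$. The matrix $A+V_{m+1}\Delta V_m^T$ is as close to A as we wish, and its Arnoldi matrix for $r_0=v_1$ is $\overline H_m+\Delta$. Step m is a trap for this pair. □

**Theorem 6:** *Let $N\ge3$. There is a nonzero polynomial $\Phi$ in the entries of A such that every real N×N matrix with $\Phi(A)\ne0$ falls under one of the following two cases.*

1. *The symmetric part of A is definite. Then Algorithm 1 converges to the solution for every $k\ge1$, every rule and every $r_0$.*
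2. *The symmetric part of A is indefinite. Then for each k with $1\le k\le N-2$ there is a nonempty open set of initial residuals on which Algorithm 1 stalls under every rule. For $k\ge N-1$ it reaches the solution in N steps for almost every $r_0$.*

**Proof:** We include $\det A$ and $\det(A+A^T)$ as factors of $\Phi$. The first case was settled after (7).

Let $1\le k\le N-2$. If $k=N-2$, take $m=N-1$. Otherwise take for m the odd one of $k+1$ and $k+2$. Then m is covered by Proposition 5.

The Arnoldi coefficients, the rotations and $\|A\|$ are semialgebraic functions of $(A,r_0)$. By the Tarski–Seidenberg theorem, the matrices with indefinite symmetric part for which step m is never a trap form a semialgebraic set. By Proposition 5 this set has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [1, Chapter 2]. We include these polynomials, for all k, as factors of $\Phi$.

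If $\Phi(A)\ne0$ and the symmetric part is indefinite, then step m is a trap for some $r_0$. It is then a trap for all nearby vectors as well, and Theorem 3 applies.

For $k\ge N-1$ the first N steps involve no truncation. They reach the solution at step N if $\dim K_N=N$ and $H_1,\dots,H_{N-1}$ are nonsingular. This condition is the nonvanishing of a polynomial in $(A,r_0)$, and it holds for $r_0=e_1$ and a generic Hessenberg matrix. We include in $\Phi$ one nonzero coefficient of this polynomial, regarded as a polynomial in $r_0$. □

A few comments are in order. First, the theorem does not depend on how slight the indefiniteness is. The eigenvalues of A may even all lie in the right half plane. Second, for $k=N-2$ the algorithm agrees with GMRES for $N-1$ steps, and one more untruncated step would give the exact solution. Discarding a single direction at that point causes the failure. Third, some matrices must be excluded, as the symmetric ones show. We do not determine the exceptional set exactly.

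### 3.4. Comparison with restarted GMRES

Theorem 6 gives a positive probability of failure, but does not say how large it is. We now show that it can be close to one, even for normal matrices.

Let $\Sigma\subset\mathbf C\setminus\{0\}$ be compact and symmetric about the real axis, and let A be normal with spectrum in $\Sigma$. By [10, Proposition 4], each cycle of GMRES(m) multiplies the residual norm by at most

$$\min_{\deg p\le m,\ p(0)=1}\ \max_{z\in\Sigma}|p(z)|. \tag{11}$$

If the complement of $\Sigma$ is connected, then (11) is less than one for all large m, by Runge's theorem. The required m depends on $\Sigma$ alone. For truncation, the deciding property is instead whether $\Sigma$ lies on one side of the imaginary axis.

**Theorem 7:** *Suppose that $\Sigma$ has an interior point and contains points in both the open left and the open right half plane. Let $k\ge1$. Then there are constants $\gamma,\eta>0$, and real normal matrices of arbitrarily large order N with spectrum in $\Sigma$, for which the following holds. If $r_0$ is a standard Gaussian vector, then with probability at least $1-e^{-\gamma N}$, Algorithm 1 stalls under every rule and $\|r_j\|\ge\eta\|r_0\|$ for all j.*

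*If also $\Sigma=-\Sigma$, then for any given $k_0$ the matrices can be chosen so that this happens for all $k=1,\dots,k_0$ simultaneously.*

**Proof:** All measures below are finite, positive, supported in $\Sigma$ and invariant under conjugation. For a real normal A and a real $r_0$, the Gram matrix of $r_0,Ar_0,\dots,A^nr_0$ is

$$G(\mu)=\Bigl[\int z^j\bar z^{\,i}\,d\mu\Bigr]_{i,j=0}^n,$$

where $\mu$ is the spectral measure of $r_0$. The Cholesky factorization gives a homeomorphism between positive definite Gram matrices and pairs $(\|r_0\|,\overline H_n)$. Under it, $\det H_m$ is a positive multiple of

$$D_m(\mu)=\det\Bigl[\int z^{j}\bar z^{\,i-1}d\mu\Bigr]_{i,j=1}^m.$$

*A stagnating measure.* Let m be the odd one of $k+1$ and $k+2$, and put $n=m$ and $\mathcal M=\{m\}$. Take any $\zeta\in\Sigma$ off the imaginary axis. Choose distinct nonreal points $z_1,\dots,z_{m-1}$ of $\Sigma$, in conjugate pairs and different from $\zeta$ and $\bar\zeta$. Put unit masses at these points, and a small mass $\omega$ at each of $\zeta$ and $\bar\zeta$. The Cauchy–Binet formula gives

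$$D_m=2\omega\,\mathrm{Re}\,\zeta\ \prod_i z_i\ \prod_{i<j}|z_i-z_j|^2\ \prod_i|\zeta-z_i|^2+O(\omega^2).$$

Since $\prod z_i>0$, the sign of $D_m$ is that of $\mathrm{Re}\,\zeta$. Both signs therefore occur, and they persist when a small multiple of area measure on $\Sigma$ is added. On the segment joining two such measures there is a measure $\mu_0$ with $D_m(\mu_0)=0$, whose support has an interior point.

If $\Sigma=-\Sigma$, take area measure on $\Sigma$ for $\mu_0$ instead. Its moments with $i+j$ odd vanish, so $D_m(\mu_0)=0$ for every odd m. In this case put $n=k_0+2$ and let $\mathcal M$ consist of the odd integers in $[3,n]$.

*Perturbation to a trap.* The functions $\mathrm{Re}(z^j\bar z^{\,i})$, $0\le i\le j\le n$, are linearly independent in $L^2(\mu_0)$, because a nonzero polynomial cannot vanish on an open set. Multiplying $\mu_0$ by one plus a small combination of them therefore produces any sufficiently small real symmetric change of $G(\mu_0)$.

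Apply Proposition 1 with $a=\max_\Sigma|z|$. We obtain a measure $\mu_1$ such that, for all Gram matrices near $G(\mu_1)$, every $m\in\mathcal M$ is a trap. By approximation and scaling, we may take $\mu_1$ to be a probability measure with finite support and rational weights.

*The matrices.* Let A be real and normal, with each atom of $\mu_1$ as an eigenvalue of multiplicity N times its weight. This is possible for arbitrarily large N. The weights of the spectral measure of $r_0/\sqrt N$ are scaled chi-squared variables, whose means are the weights of $\mu_1$.

Hence for large N, with probability at least $1-e^{-\gamma N}$, the Gram matrix of $r_0/\sqrt N$ lies in a fixed small compact neighborhood of $G(\mu_1)$. On this neighborhood every $m\in\mathcal M$ is a trap, and the products $s_1\cdots s_{m-1}$ are bounded below. Theorem 3 completes the proof. □

## 4. Examples

The following examples are exact, and no numerical experiments were performed.

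**The system (1).** Here $c_1\neq0$ and $c_2=0$. The vector $Ar_1$ has nonzero components along both $w_1$ and $w_2$, so step 2 is a trap. Thus ORTHOMIN(1) stalls for all sufficiently close matrices and right hand sides.

**One eigenvalue in the left half plane.** Let $\Sigma=\{-1\}\cup\{z:|z-1|\le\frac14\}$. This is the configuration of [10, Theorem 5], with a single exceptional eigenvalue, which may be multiple. The polynomial $1-z^2$ in (11) shows that each cycle of GMRES(2) multiplies the residual norm by at most $9/16$, for every normal matrix with spectrum in $\Sigma$ and every right hand side. By Theorem 7, for each k there are such matrices on which ORTHOMIN(k) stalls with probability arbitrarily close to one. Hence [10, Corollary 6] has no counterpart for truncation, even with perfectly conditioned eigenvectors.

**All truncation lengths at once.** Let $N\ge3$. Form a block diagonal matrix from blocks $\begin{bmatrix}0&1\\1&0\end{bmatrix}$, preceded by the block $[1]$ if N is odd. Replace the zero subdiagonal entries by a small positive number, and take $r_0=e_1$.

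Then $A^2$ is close to I, and $H_m$ is singular whenever m has the parity of $N-1$. For each $1\le k\le N-2$, one of $k+1$ and $k+2$ is such an m in $[2,N-1]$. Proposition 1 and Theorem 3 now give, for every $\delta>0$, a nonempty open set of pairs $(A,r_0)$ with two properties:

- $\|I-A^2\|<\delta$, so each cycle of GMRES(2) multiplies the norm of any residual by at most $\delta$;
- Algorithm 1 stalls for *all* $k=1,\dots,N-2$ and all rules.

**A stall with almost no progress.** In the previous example the stalled residual is small when $\delta$ is small and $k\ge2$. It need not be small in general. Let $N\ge4$ be even, and start from the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,\Lambda,1,\Lambda,\dots,1$. Again take $r_0=e_1$.

The blocks $H_m$ of odd order are singular. The left null vector $(1,0,-\Lambda^{-1},0,\Lambda^{-2},\dots)$ of $\overline H_j$ shows that $\|r_j^G\|^2\ge1-\Lambda^{-2}$ for $j<N$ and $\Lambda>1$. Fix a large $\Lambda$ and perturb as before. We obtain an open set of pairs on which $A^2$ is positive real, so that GMRES(2) converges, while $\|r_j\|\ge0.98\,\|r_0\|$ for all j, all $1\le k\le N-2$ and all rules.

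These examples reproduce the pattern reported in [10], where every truncation length tried in the first experiment failed and a short restart succeeded. We do not claim that the particular matrices used there satisfy (6). We also leave open whether a fixed matrix on which GMRES(2) always converges can make ORTHOMIN(k) stall with probability exactly one.
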